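\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dof}{dof}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Planar Formation Control with Connected Graphs:\\ When Is the Potential Generically an Equivariant Morse Function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study reciprocal multi-agent systems in the plane with monotone attraction/repulsion laws. X.~Chen proved that on a triangulated Laman graph, the potential is an equivariant Morse function for an open dense set of laws in the Whitney $C^1$-topology. We determine all connected graphs with this property. They are the graphs for which, for every $k\ge 0$, merging sets of pairwise nonadjacent vertices so as to lose $k$ vertices leaves at most $2k$ internal degrees of freedom. For every connected graph we also find the sharp generic bound on the nullity of the Hessian at an equilibrium. The criterion fails for a Laman graph on seven vertices, which answers a question of Chen, Belabbas and Ba\c{s}ar in the negative. On a rigid graph the only obstruction is a collision of nonadjacent agents: for generic laws, the collision-free critical orbits are nondegenerate, are finite in number, and contain all local minima.
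\end{abstract}

\section{Introduction}
This paper is about the equilibria of reciprocal multi-agent (RMA) systems in the plane. Such a system is a gradient flow whose potential is invariant under rigid motions. We determine the connected graphs on which, for generic monotone interaction laws, this potential is an equivariant Morse function.

We first recall the model. Let $\G=(V,E)$ be a connected simple graph with $V=\{1,\dots,N\}$ and $N\ge2$. Each edge $e=(i,j)$ carries an interaction law $f_e=f_{ij}=f_{ji}$, which is a function of the distance $d_e=d_{ij}$ between the agents $\vec x_i,\vec x_j\in\R^2$. The agents move according to
\begin{equation}\label{MODEL}
\dot{\vec x}_i=\sum_{j:\,(i,j)\in E} f_{ij}(d_{ij})\,(\vec x_j-\vec x_i),\qquad i\in V .
\end{equation}
This is the gradient descent of
\begin{equation}\label{PHI}
\Phi(\vec x_1,\dots,\vec x_N):=\sum_{e\in E}\int_1^{d_e} t f_e(t)\,dt .
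\end{equation}

Morse-theoretic counts of equilibria \cite{HA} and the stabilization theorem of \cite{CBB} assume that $\Phi$ has finitely many critical orbits, all nondegenerate. For agents on a line or on a circle, the corresponding property of the standard potentials is known to be generic \cite{AH,LHA}. In the plane, Chen \cite{chen} proved that it holds for generic laws when $\G$ is a triangulated Laman graph (TLG). These are the graphs grown from one edge by repeatedly joining a new vertex to both ends of an edge. Chen, Belabbas and Ba\c{s}ar \cite[Remark 1]{CBB} left open whether the same holds for every rigid graph. To our knowledge, this question has not been answered since.

We attach to $\G$ a combinatorial invariant $\kappa(\G)\ge0$, the collision defect. We prove that for generic laws the Hessian has nullity at most $3+\kappa(\G)$ at every equilibrium, and that a manifold of equilibria of this dimension exists for a nonempty open set of laws. Hence Chen's theorem holds for $\G$ if and only if $\kappa(\G)=0$. This covers many graphs other than TLGs, but it does not cover all Laman graphs. Nevertheless, the theorem extends to every rigid graph if one considers only the equilibria at which no two agents coincide.

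It is known that a rigid graph may have flexible realizations with special edge lengths, often with coincident vertices \cite{GLS}. The issue here is whether such flexes occur among the equilibria of generic laws. Our proof uses several earlier ideas. As in the theory of global rigidity \cite{GHT}, we restrict the edge length map to the kernel of a stress matrix. We analyze this restriction with the Kneser theorem of Mirandola and Z\'emor \cite{MZ} and with the rank formulas of Lov\'asz and Yemini \cite{Lov,LY}. We also use an observation of Connelly, Gortler and Theran on conics at infinity \cite{CGT}.

The paper is organized as follows. Section II describes the interaction laws, and section III states the results. Section IV collects facts on products of subspaces. Sections V through VII prove the upper bound on the nullity, and section VIII constructs the equilibria which attain it. Section IX completes the proofs of the stated results. Two topological lemmas are proved in the appendix.

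\section{Monotone interaction laws}
We work in the setting of \cite{chen}. The configuration space is
\[
P:=\{(\vec x_1,\dots,\vec x_N)\in\R^{2N}\mid \vec x_i\ne\vec x_j\text{ for }(i,j)\in E\}.
\]
Let $\R_+=(0,\infty)$. For $h\in C^1(\R_+,\R)$ put $\tilde h(d):=d\,h(d)$. The class $\cF$ consists of the functions $h$ such that
\begin{itemize}
\item[C1.] $\tilde h'>0$ everywhere, and $\tilde h$ has a zero;
\item[C2.] $\int_d^1\tilde h(t)\,dt\to-\infty$ as $d\to0$.
\end{itemize}
The minus sign in C2, which is forced by C1, is omitted in \cite{chen} and appears in \cite{CBB}. The two conditions imply that $\tilde h(d)\to-\infty$ as $d\to0$.

We give $\cF$ the Whitney $C^1$-topology. A basic neighborhood of $h$ consists of the $g\in\cF$ with $|g-h|+|g'-h'|<\epsilon$ pointwise, where $\epsilon$ is a positive continuous function. An {\it ensemble} is an element $f=(f_e)$ of the product space $\cF^{|E|}$. A property is {\it generic} if it holds on an open dense set of ensembles. The following bound is proved in the appendix.

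\begin{lem}\label{BOUND}
For each ensemble $f$ there are numbers $0<r_0<r_1$ and an open neighborhood $\mathcal U$ of $f$ with the following property. Every equilibrium of every ensemble in $\mathcal U$ satisfies $r_0\le d_e\le r_1$ for all $e\in E$.
\end{lem}

In particular, the set of equilibria is compact modulo translations.

\section{Definitions and the main theorem}
\noindent{\it 1. Equivariant Morse function}. The group $SE(2)$ of rigid motions acts on $P$ with three-dimensional orbits, and it preserves $\Phi$. The orbit of an equilibrium $p$ is a {\it critical orbit}. Let $H_p$ be the Hessian of $\Phi$ at $p$, and let $n_0(H_p)$ be its nullity. The kernel of $H_p$ contains the tangent space of the orbit, and the orbit is {\it nondegenerate} if $n_0(H_p)=3$. We call $\Phi$ an {\it equivariant Morse function} if its critical orbits are nondegenerate and finite in number. A configuration is {\it collision-free} if its $N$ agents are pairwise distinct.
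\vspace{4pt}

\noindent{\it 2. Degrees of freedom}. Let $\mathbb H$ be a connected graph on $n\ge2$ vertices, with parallel edges allowed but no loops. Its {\it rigidity matrix} at a planar configuration is the derivative of the map $p\mapsto(d_e^2/2)_e$. Let $\rk(\mathbb H)$ be the largest rank of this matrix, and put
\[
\dof(\mathbb H):=2n-3-\rk(\mathbb H)\ \ge\ 0 .
\]
The graph is {\it rigid} if $\dof(\mathbb H)=0$. A {\it Laman graph} is a rigid graph with $2n-3$ edges. By the theorem of Lov\'asz and Yemini \cite{LY},
\begin{equation}\label{LYF}
\rk(\mathbb H)=\min_{\cP}\sum_{F\in\cP}\big(2|V(F)|-3\big).
\end{equation}
Here $\cP$ runs over the partitions of the edge set into nonempty parts, and $V(F)$ is the set of vertices incident to $F$.
\vspace{4pt}

\noindent{\it 3. Collision defect}. A partition $\pi$ of $V$ is {\it admissible} if no class contains two adjacent vertices. Let $|\pi|$ be its number of classes. The quotient $\G/\pi$ is obtained by merging each class into one vertex. We keep parallel edges, so the edge set of $\G/\pi$ is still $E$. The {\it collision defect} of $\G$ is
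\begin{equation}\label{KAPPA}
\kappa(\G):=\max_{\pi\text{ admissible}}\big\{\dof(\G/\pi)-2(N-|\pi|)\big\}.
\end{equation}
The partition into singletons gives $\kappa(\G)\ge\dof(\G)\ge0$. By \eqref{LYF}, the defect is a purely combinatorial quantity.

\begin{theorem}\label{MAIN}
Let $\G$ be a connected graph, and consider the planar system \eqref{MODEL} with ensembles in $\cF^{|E|}$. Then $\Phi$ is generically an equivariant Morse function if and only if $\kappa(\G)=0$. More precisely:
\begin{itemize}
\item[1)] Generically, $n_0(H_p)\le3+\kappa(\G)$ at every equilibrium $p$.
\item[2)] For a nonempty open set of ensembles, the set of equilibria contains a smooth manifold of dimension $3+\kappa(\G)$.
\end{itemize}
\end{theorem}

The next theorem holds for all rigid graphs, whatever their defect.

\begin{theorem}\label{RIGID}
Let $\G$ be rigid. Then the following hold generically.
\begin{itemize}
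\item[1)] The collision-free critical orbits are nondegenerate and finite in number.
\item[2)] At every other equilibrium, $H_p$ has a negative eigenvalue.
\end{itemize}
In particular, generically every local minimum of $\Phi$ is collision-free and lies on a nondegenerate critical orbit.
\end{theorem}

We illustrate the criterion on three families. Let $\mathbb K_{s,t}$ denote the complete bipartite graph.

\begin{cor}\label{EXAMPLES}
\begin{itemize}
\item[a)] Suppose that $\G$ is rigid and that the neighbors of each vertex induce a subgraph with at most two connected components. Then $\Phi$ is generically an equivariant Morse function.
\item[b)] For the rigid graph $\mathbb K_{s,t}$ with $3\le s\le t$, the potential is generically an equivariant Morse function if and only if $t\le2s-1$.
\item[c)] Let $N\ge7$, and add to $\mathbb K_{2,N-2}$ one edge within its larger side. The result is a Laman graph with $\kappa\ge N-6$. It has a continuum of critical orbits for a nonempty open set of ensembles.
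\end{itemize}
\end{cor}

In a TLG the neighbors of each vertex induce a connected subgraph, so a) contains the main theorem of \cite{chen}. It also covers complete graphs, wheels, the triangular prism, and every rigid graph without an induced $\mathbb K_{1,3}$.

The mechanism in c) is easy to picture. Put the two agents of the smaller side at the same point. Each other agent can rest at the distance where one of the two attracts it as strongly as the other repels it. What remains is a choice of $N-2$ directions, subject to two equations of force balance at the center and one equation for the extra edge. For $N=7$ this leaves one parameter besides rotation.

\section{Products of subspaces}\label{PROD}
In this section $E$ may be any finite set. We multiply vectors of $\R^E$ entry by entry. For subspaces $S$ and $S'$, we let $SS'$ be the span of all products of their elements, and we write $S^2=SS$.

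For $F\subset E$, let $1_F$ be the indicator vector of $F$, and put
\[
S_F:=1_FS\subset\R^F\subset\R^E .
\]
Note that $(SS')_F=S_FS'_F$. We say that $S$ has {\it full support} if no coordinate vanishes identically on $S$. We say that $F$ {\it splits} $S$ if $S_F\subset S$. In that case $F$ also splits $S^\perp$.

The sets which split $S$ form a Boolean algebra. Its atoms are the {\it components} of $S$, and $S$ is the direct sum of the spaces $S_F$ over its components. If $F$ is a component and $\theta\in\R^F$ satisfies $\theta S_F\subset S_F$, then $\theta$ is constant on $F$. Indeed, the indicator of each level set of $\theta$ is a polynomial in $\theta$, so each level set splits $S$.

Mirandola and Z\'emor \cite[Theorem 3.3]{MZ} proved, over any field, that nonzero subspaces satisfy
\[
\dim SS'\ge\dim S+\dim S'-\dim\{\theta\mid\theta SS'\subset SS'\}.
\]
Applying this inside $\R^F$ gives the form we need.

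\begin{lem}\label{KNESER}
If $S$ and $S'$ have full support and $F$ is a component of $SS'$, then $\dim(SS')_F\ge\dim S_F+\dim S'_F-1$.
\end{lem}

Next, let $\xi,\eta\in S$ have no common zero entry. For nonempty $F\subset E$ define
\[
\Theta_F:=\{\theta\in\R^F\mid\theta\xi\in S_F,\ \theta\eta\in S_F\}.
\]
The kernel of the map $(s,t)\mapsto\xi s+\eta t$ on $S_F\times S_F$ consists of the pairs $(-\theta\eta,\theta\xi)$ with $\theta\in\Theta_F$. Since $1_F\in\Theta_F$, we get
\begin{equation}\label{THETA}
\begin{split}
\dim(\xi S+\eta S)_F&=2\dim S_F-\dim\Theta_F\\
&\le2\dim S_F-1 .
\end{split}
\end{equation}
The next lemma is a version of the rank formula in \cite{Lov,LY}. We include a short proof.

\begin{lem}\label{GENERIC}
Let $S$ have full support. There are $\xi,\eta\in S$ without zero entries such that $W:=\xi S+\eta S$ has the largest possible dimension, and $\dim W_F=2\dim S_F-1$ for each component $F$ of $W$.
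\end{lem}

\begin{proof}
Choose $\xi,\eta$ without zero entries so that, for every $F$, the map $(s,t)\mapsto\xi s+\eta t$ on $S_F\times S_F$ has maximal rank. These conditions exclude only a proper algebraic subset of $S\times S$.

If a matrix $A$ has maximal rank in a linear space of matrices, then every $A'$ in that space maps $\ker A$ into $\im A$. Otherwise $A+\epsilon A'$ would have larger rank for small $\epsilon\ne0$. In our case this says that $\theta(\xi\eta'-\eta\xi')\in W_F$ for all $\theta\in\Theta_F$ and all $\xi',\eta'\in S$. Thus $\theta W_F\subset W_F$. If $F$ is a component of $W$, then $\theta$ is constant, and \eqref{THETA} gives the claim.
\end{proof}

\section{The Hessian matrix for a regular ensemble}\label{HESS}
In this section we define an open dense set of ensembles, and we compute the kernel of the Hessian at their equilibria.

\subsection{Notation}
Orient the edges arbitrarily. Define $B:\R^V\to\R^E$ by $(Bu)_{(i,j)}=u_j-u_i$, and put $\cB:=\im B$. For $\omega\in\R^E$, the {\it stress matrix} is $L_\omega:=B^T\diag(\omega)B$, so that
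\[
w^TL_\omega u=\langle\omega,Bw\,Bu\rangle .
\]
We write a configuration as $p=(a,b)$, where $a,b\in\R^V$ are its two coordinate vectors. The matrix $L_\omega$ acts on each of them separately. Put $\alpha:=Ba$ and $\beta:=Bb$. For $p\in P$ these two vectors have no common zero entry.

The derivative of $m(p):=(\alpha^2+\beta^2)/2$ is the rigidity matrix $R$, given by
\[
R(u,w)=\alpha\,Bu+\beta\,Bw,\qquad R^T\sigma=L_\sigma p .
\]
With $\omega_e=f_e(d_e)$ and $\Lambda=\diag(f_e'(d_e)/d_e)$, we have
\begin{equation}\label{GRAD}
\nabla\Phi(p)=L_\omega p,\qquad H_pv=L_\omega v+R^T\Lambda Rv .
\end{equation}

\subsection{Regular ensembles}
For $\omega\in\R^E$ let $K_\omega:=\ker L_\omega\subset\R^V$. Let $\pi_\omega$ be the partition of $V$ in which $i$ and $j$ share a class exactly when $u_i=u_j$ for all $u\in K_\omega$. Consider the algebraic set
\[
Z:=\{(p,\omega)\in\R^{2N}\times\R^E\mid L_\omega p=0\}.
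\]

A semialgebraic set has a finite partition into smooth semialgebraic manifolds, called strata, which is compatible with any given finite family of semialgebraic subsets and satisfies Whitney's condition (a) \cite[Chapter 9]{BCR}. Condition (a) says that if points $z_k$ of a stratum $\Sigma$ converge to a point $z$ of a stratum $\Sigma'$, then every limit of the tangent spaces $T_{z_k}\Sigma$ contains $T_z\Sigma'$.

Fix such a partition of $Z$ for which the following data are constant on each stratum: the number $\dim K_\omega$, the partition $\pi_\omega$, and the set of pairs $i,j$ with $\vec x_i=\vec x_j$. We take the strata to be invariant under translations of $p$, by first partitioning the slice $\vec x_1=0$.

For an ensemble $f$, define a $C^1$ map on $P\times\R^E$ by
\[
\Psi_f(p,\omega):=\omega-(f_e(d_e))_{e\in E}.
\]
Its zeros in $Z$ correspond to the equilibria of $f$. We call $f$ {\it regular} if $0$ is a regular value of the restriction of $\Psi_f$ to $\Sigma\cap(P\times\R^E)$ for every stratum $\Sigma$. The next lemma is proved in the appendix.

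\begin{lem}\label{REGULAR}
The regular ensembles form an open dense subset of $\cF^{|E|}$.
\end{lem}

The tangent space at $(p,\omega)$ of any manifold contained in $Z$ lies in
\[
\hat T:=\{(v,\sigma)\mid L_\omega v+R^T\sigma=0\}.
\]
Let $\Pi(v,\sigma):=(Rv,\sigma)$. For $(v,\sigma)$ and $(v',\sigma')$ in $\hat T$, we have
\[
\langle\sigma',Rv\rangle=-\langle L_\omega v',v\rangle=\langle\sigma,Rv'\rangle .
\]
So $\Pi(\hat T)$ is isotropic for the standard symplectic form on $\R^E\times\R^E$, and therefore
\begin{equation}\label{ISO}
\dim\Pi(\hat T)\le|E| .
\end{equation}

\subsection{The kernel of the Hessian}
Let $f$ be regular, let $p$ be an equilibrium, and let $\omega=(f_e(d_e))$. We abbreviate
\[
L=L_\omega,\qquad K=K_\omega,\qquad \pi=\pi_\omega,\qquad C=BK .
\]
Since $a,b\in K$, agents in the same class of $\pi$ coincide, and so $\pi$ is admissible. Moreover $\alpha,\beta\in C$, so $C$ has full support.

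Let $D\subset\R^V$ be the space of vectors which sum to zero on each class of $\pi$. Then $D^\perp$ consists of the vectors which are constant on each class. Hence $K\subset D^\perp$ and $D\subset\im L$. The space $U:=\{w\mid Lw\in D\}$ thus contains $K$ and satisfies
\begin{equation}\label{DIMU}
LU=D,\qquad\dim U=\dim K+N-|\pi| .
\end{equation}

\begin{lem}\label{KERNEL}
Let $T$ be the tangent space at $(p,\omega)$ of the stratum through this point. Then
\begin{itemize}
\item[1)] $\Pi(T)=\Pi(\hat T)$;
\item[2)] $\ker H_p=\{v\in K\times K\mid Rv=0\}$;
\item[3)] $(BU)\,C=C^2=\alpha C+\beta C$.
\end{itemize}
Consequently $n_0(H_p)=2\dim K-\dim C^2$.
\end{lem}

\begin{proof}
The derivative of $\Psi_f$ is $\psi\circ\Pi$, where $\psi(y,\sigma)=\sigma-\Lambda y$. By regularity, $\psi$ maps $\Pi(T)$ onto $\R^E$. Together with \eqref{ISO}, this proves 1) and shows that $\psi$ is injective on $\Pi(\hat T)$.

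If $H_pv=0$, then $(v,\Lambda Rv)\in\hat T$ by \eqref{GRAD}, and $\psi\circ\Pi$ vanishes at this vector. Hence $Rv=0$, and then $Lv=0$. The converse is clear from \eqref{GRAD}. This proves 2).

For 3), let $\sigma$ be orthogonal to $\alpha C+\beta C=R(K\times K)$. Then $R^T\sigma$ is orthogonal to $K\times K$, so $(v,\sigma)\in\hat T$ for some $v$. By 1), the stratum contains a smooth curve $(p(t),\omega(t))$ through $(p,\omega)$ with $\dot\omega(0)=\sigma$.

Let $u\in K$, and let $u(t)$ be its orthogonal projection onto $K_{\omega(t)}$. This curve is smooth because $\dim K_{\omega(t)}$ is constant. It stays in $D^\perp$ because $\pi_{\omega(t)}=\pi$. Differentiating $L_{\omega(t)}u(t)=0$ gives $L_\sigma u=-L\dot u(0)$. So for $w\in U$,
\[
\langle\sigma,Bw\,Bu\rangle=-\langle Lw,\dot u(0)\rangle=0 .
\]
Thus $(BU)C\subset\alpha C+\beta C$. The inclusions $\alpha C+\beta C\subset C^2\subset(BU)C$ are immediate, and 3) follows. The formula for $n_0(H_p)$ follows from 2) and 3).
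\end{proof}

\section{The quotient system}\label{QUOT}
We keep the notation of the last subsection. We now show that the identity $C^2=\alpha C+\beta C$ passes to the quotient $\G/\pi$, equipped with the same edge weights $\omega$.

Let $\iota:\R^\pi\to D^\perp$ identify a vector on the vertices of $\G/\pi$ with a vector on $V$ which is constant on classes. The quotient has incidence matrix $B\iota$ and stress matrix $\iota^TL\iota$, and $\ker\iota^T=D$.

\begin{lem}\label{QUOTIENT}
The space $\bar C:=BU$ satisfies
\[
\bar C^2=C^2=\alpha\bar C+\beta\bar C .
\]
Moreover, $w^TLw'=0$ for all $w,w'\in U$, and $U=\iota(\ker\iota^TL\iota)$.
\end{lem}

\begin{proof}
By lemma \ref{KERNEL}, $\bar CC=C^2=\alpha C+\beta C$. For each component $F$ of this space, lemma \ref{KNESER} and \eqref{THETA} give
\[
\dim\bar C_F+\dim C_F-1\le\dim(C^2)_F\le2\dim C_F-1 .
\]
Since $C\subset\bar C$, it follows that $\bar C_F=C_F$. Therefore $\bar C^2\subset\sum_F(C_F)^2=C^2$. The reverse inclusions $C^2\subset\alpha\bar C+\beta\bar C\subset\bar C^2$ are clear, and the first assertion follows.

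The vector $\omega$ is orthogonal to $C^2$, because $LK=0$. It is therefore orthogonal to $\bar C^2$, which is the second assertion. It follows that $U$ is orthogonal to $LU=D$. So $U=\{w\in D^\perp\mid Lw\in D\}$, which is the third assertion.
\end{proof}

We say that a space of vectors {\it separates} the vertices of a graph if, for any two distinct vertices, some vector in the space takes different values at them. By the definition of $\pi$, the space $K$ separates the vertices of $\G/\pi$. Hence so does $U$.

\section{Stress kernels which separate the vertices}\label{SEP}
This section proves the following theorem, which we will apply to $\G/\pi$. Within the section, the symbols $V$, $E$, $B$ and $\cB$ refer to the graph $\mathbb H$.

\begin{theorem}\label{SEPTHM}
Let $\mathbb H$ be a connected graph on $n\ge2$ vertices, with parallel edges allowed but no loops. Let $\omega\in\R^E$, $K=\ker L_\omega$ and $C=BK$. Suppose that $K$ separates the vertices, and that $C^2=\alpha C+\beta C$ for some $\alpha,\beta\in C$ with no common zero entry. Then
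\[
2\dim K-\dim C^2\le3+\dof(\mathbb H).
\]
\end{theorem}

The proof has two parts. We first partition the edges into sets which we call bodies. We then compute $\dim K$ from this partition.

\subsection{The partition into bodies}
Call a nonempty set $F\subset E$ {\it tight} if $\dim(C^2)_F=2\dim C_F-1$. By \eqref{THETA}, applied with $S=C$ and $(\xi,\eta)=(\alpha,\beta)$, this means that $\Theta_F$ consists of constants. For a nonempty set which is not tight, we have $\dim(C^2)_F\le2\dim C_F-2$.

If $F'\subset F$, then $1_{F'}\Theta_F\subset\Theta_{F'}$. Hence the union of two tight sets with a common edge is tight. By lemma \ref{KNESER}, each component of $C^2$ is tight. So the maximal tight sets partition $E$, and each is a union of components of $C^2$. We call them {\it bodies}. In particular,
\begin{equation}\label{BODY}
C^2=\bigoplus_{F\text{ a body}}(C^2)_F .
\end{equation}
For a body $F$, put
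\[
K(F):=\{u\in K\mid1_FBu=0\},\qquad C(F):=BK(F).
\]

\begin{lem}\label{SHORT}
For each body $F$, we have $C(F)^2=(C^2)_{E\setminus F}$.
\end{lem}

\begin{proof}
We may assume $F\ne E$. Let $J\subset E\setminus F$ be nonempty. The set $F\cup J$ is not tight, and $F$ splits $C^2$. Hence
\[
2\dim C_F-1+\dim(C^2)_J\le2\dim C_{F\cup J}-2 .
\]
The kernel of the projection $C_{F\cup J}\to C_F$ is $C(F)_J$, so this reads
\begin{equation}\label{SHORTEQ}
\dim(C^2)_J\le2\dim C(F)_J-1 .
\end{equation}
Taking for $J$ a single edge shows that $C(F)$ has full support in $\R^{E\setminus F}$.

Now let $J$ be a component of $C(F)^2\subset\R^{E\setminus F}$. By lemma \ref{KNESER} and \eqref{SHORTEQ}, the inclusion $(C(F)^2)_J\subset(C^2)_J$ is an equality. Summing over these components gives
\[
(C^2)_{E\setminus F}\subset\sum_J(C^2)_J=C(F)^2 .
\]
The reverse inclusion is clear.
\end{proof}

\subsection{The dimension of the kernel}
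We now also multiply vectors of $\R^V$ entry by entry. The next lemma is essentially \cite[Proposition 2.3]{CGT}.

\begin{lem}\label{CONIC}
If $u_l,w_l\in K$ and $\sum_lBu_l\,Bw_l=0$, then $\sum_lu_lw_l\in K$.
\end{lem}

\begin{proof}
Let $|B|$ be the entrywise absolute value of $B$. Expanding $u_iw_i-u_jw_j$ along each edge gives
\[
L_\omega(uw)=u\,L_\omega w+w\,L_\omega u-|B|^T(\omega\,Bu\,Bw).
\]
Now sum over $l$.
\end{proof}

Define $\hat C:=\bigoplus_FC_F$ and $\hat\cB:=\bigoplus_F\cB_F$, where $F$ runs over the bodies. The following lemma is the step which uses the separation hypothesis.

\begin{lem}\label{SUM}
We have $\hat C+\cB=\hat\cB$.
\end{lem}

\begin{proof}
Clearly $\hat C+\cB\subset\hat\cB$. Let $\nu$ be orthogonal to $\hat C+\cB$, and put $\mu_F:=B^T(1_F\nu)$ for each body $F$. We must show that every $\mu_F$ vanishes. By the choice of $\nu$,
\begin{equation}\label{MU}
\sum_F\mu_F=0,\qquad\mu_F\perp K .
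\end{equation}
Let $K^k$ be the span of the products of $k$ elements of $K$, with $K^0$ the constants. Define $K(F)^k$ in the same way. Every element of $K(F)^k$ takes equal values at the two ends of each edge of $F$. Hence
\begin{equation}\label{MU2}
\mu_F\perp K(F)^k\quad\text{for all }k .
\end{equation}

Let $Q_F$ be the space of all sums $\sum_lu_lw_l$, with $u_l,w_l\in K$, for which $\sum_lBu_l\,Bw_l\in(C^2)_F$. By lemma \ref{CONIC}, any sum $\sum_lu_lw_l$ of this form is determined modulo $K$ by $\sum_lBu_l\,Bw_l$. So \eqref{BODY} gives
\begin{equation}\label{Q1}
K^2\subset\sum_{F}Q_F+K .
\end{equation}
For distinct bodies $F$ and $F'$, lemma \ref{SHORT} shows that $(C^2)_{F'}$ and $C\,C(F)$ both lie in $C(F)^2$. By lemma \ref{CONIC} again,
\[
Q_{F'}\subset K(F)^2+K,\qquad K\,K(F)\subset K(F)^2+K .
\]
The second inclusion implies $K\,K(F)^k\subset K(F)^{k+1}+K^k$ for $k\ge1$. Starting from the first inclusion, induction on $k$ then gives
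\begin{equation}\label{Q2}
K^{k-2}Q_{F'}\subset K(F)^k+K^{k-1}
\end{equation}
for all $k\ge2$ and $F'\ne F$.

We now prove by induction on $k$ that every $\mu_F$ is orthogonal to $K^k$.

{\it Base case}. For $k=1$ this is part of \eqref{MU}.

{\it Inductive step}. Let $k\ge2$, and assume the claim for $k-1$. Fix a body $F'$. By \eqref{MU2} and \eqref{Q2}, the space $K^{k-2}Q_{F'}$ is orthogonal to $\mu_F$ for every $F\ne F'$. Since the $\mu_F$ sum to zero, it is orthogonal to $\mu_{F'}$ as well. By \eqref{Q1},
\[
K^k\subset\sum_{F'}K^{k-2}Q_{F'}+K^{k-1},
\]
and the claim follows for $k$.

Finally, $K$ contains the constants and separates the vertices. So the indicator of each vertex is a product of $n-1$ elements of $K$, and $K^{n-1}=\R^V$. Hence $\mu_F=0$ for all $F$.
\end{proof}

\begin{lem}\label{CAP}
We have $\hat C\cap\cB=C$.
\end{lem}

\begin{proof}
Let $u\in K$. The vector $\omega\,Bu$ is orthogonal to $\cB$. It is also orthogonal to $\hat C$, because $C\hat C\subset C^2$ by \eqref{BODY}, and $\omega\perp C^2$. By lemma \ref{SUM} it is orthogonal to $\hat\cB$. This means that $B^T(\omega1_FBu)=0$ for every body $F$.

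Thus $B^T(\omega c)=0$ for all $c\in\hat C$. If $Bw\in\hat C$, we conclude that $L_\omega w=0$, and so $Bw\in C$. The other inclusion is clear.
\end{proof}

We can now prove theorem \ref{SEPTHM}. Since $\mathbb H$ is connected, $\dim\cB=n-1$ and $\dim K=\dim C+1$. Lemmas \ref{SUM} and \ref{CAP} therefore give
\[
\dim K=n+\sum_F(\dim C_F-\dim\cB_F).
\]
The bodies are tight, so \eqref{BODY} gives $\dim C^2=\sum_F(2\dim C_F-1)$. Hence
\[
2\dim K-\dim C^2=2n-\sum_F(2\dim\cB_F-1).
\]
On the other hand, $\rk(\mathbb H)=\dim(\xi\cB+\eta\cB)$ for some $\xi,\eta\in\cB$ without zero entries. By \eqref{THETA}, this is at most $\sum_F(2\dim\cB_F-1)$. Therefore
\[
2\dim K-\dim C^2\le2n-\rk(\mathbb H)=3+\dof(\mathbb H),
\]
and theorem \ref{SEPTHM} is proved.

\section{Persistent manifolds of equilibria}\label{LOWER}
In this section we prove the lower bound.

\begin{theorem}\label{LOWTHM}
Let $\G$ be connected. For a nonempty open set of ensembles, the set of equilibria contains a smooth manifold of dimension at least $3+\kappa(\G)$.
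\end{theorem}

We will divide the edges into groups. The edges of one group will be parallel, and will have fixed lengths and tensions. Only the directions of the groups will vary. The main task is to choose the groups so that the equations for these directions have a regular real solution.

\subsection{An extremal choice of the groups}
Consider pairs $(X,\cP)$ of the following kind. The first entry is a subspace $X\subset\R^E$ such that $X\cap\cB$ has full support. The second is a partition $\cP$ of $E$ into nonempty sets which split $X$. Put
\[
\Delta(X):=\dim(X+\cB)-\dim(X\cap\cB),
\]
and call $|\cP|-2\Delta(X)+2$ the {\it value} of the pair.

\begin{lem}\label{START}
Some pair has value at least $3+\kappa(\G)$.
\end{lem}

\begin{proof}
Let $\pi$ attain the maximum in \eqref{KAPPA}, and let $\bar\cB\subset\cB$ be the image of the incidence matrix of $\G/\pi$. This space has full support and dimension $|\pi|-1$. Apply lemma \ref{GENERIC} to $\bar\cB$. Let $\cP$ be the set of components of $W$, and put $X:=\bigoplus_{F\in\cP}\bar\cB_F$. Then
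\[
\rk(\G/\pi)=2\dim X-|\cP| .
\]
Since $\bar\cB\subset X\cap\cB$, the pair is of the required kind, and
\[
\Delta(X)\le\dim X+(N-1)-2(|\pi|-1).
\]
Its value is thus at least $4|\pi|-2N-\rk(\G/\pi)$, which equals $3+\kappa(\G)$.
\end{proof}

Values are integers not exceeding $|E|+2$. Fix a pair $(X,\cP)$ of maximal value, and write $\Delta=\Delta(X)$. For $F\in\cP$, let $Y(F)$ be the image of $X_F\times(X^\perp)_F$ in
\[
(\R^E/\cB)\times(\R^E/\cB^\perp).
\]
For $I\subset\cP$ put $Y(I):=\sum_{F\in I}Y(F)$. The space $Y:=Y(\cP)$ has dimension $\Delta$, because $X^\perp+\cB^\perp=(X\cap\cB)^\perp$.

\begin{lem}\label{EXTREME}
For every nonempty $J\subset\cP$,
\[
\dim Y(\cP\setminus J)\ge\Delta-\tfrac12(|J|-1).
\]
\end{lem}

\begin{proof}
Let $I=\cP\setminus J$. Let $E_1$ be the union of the sets in $I$, and let $E_2=E\setminus E_1$. Define
\[
\cB':=\cB\cap(X_{E_1}\oplus\R^{E_2}),\qquad X':=X_{E_1}\oplus(\cB')_{E_2}.
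\]
Then $X'\cap\cB=\cB'$. This space contains $X\cap\cB$, so it has full support. Moreover,
\[
X'+\cB=X_{E_1}+\cB,\qquad(\cB')^\perp=(X^\perp)_{E_1}+\cB^\perp .
\]
These two identities give $\Delta(X')=\dim Y(I)$.

The partition $I\cup\{E_2\}$ has $|\cP|-|J|+1$ parts, and each of them splits $X'$. By maximality,
\[
|\cP|-|J|+1-2\dim Y(I)\le|\cP|-2\Delta ,
\]
which is the assertion.
\end{proof}

\subsection{A regular solution for the directions}
We regard a vector $\xi\in\R^\cP$ also as a vector in $\R^E$ which is constant on each part. For $(s,\tau)\in X\times X^\perp$, define a linear map $M_{s,\tau}:\R^\cP\to Y$ by
\[
M_{s,\tau}\,\xi:=(\xi s\bmod\cB,\ \xi\tau\bmod\cB^\perp).
\]

\begin{lem}\label{DIRECTIONS}
There is a pair $(s,\tau)\in X\times X^\perp$, with all $s_e\ne0$, such that the system
\begin{equation}\label{SYSTEM}
M_{s,\tau}\,\xi=0,\qquad M_{s,\tau}\,\eta=0,\qquad\xi^2+\eta^2=1
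\end{equation}
has a solution $(\xi,\eta)$ at which its derivative maps $\R^\cP\times\R^\cP$ onto $Y\times Y\times\R^\cP$.
\end{lem}

\begin{proof}
As $(s,\tau)$ varies, the columns of $M=M_{s,\tau}$ range independently over the spaces $Y(F)$. We use Rado's theorem \cite{Rado} in its rank form; see also \cite{Lov}. It states that the largest rank of a family of vectors $y_F\in Y(F)$, $F\in I$, equals
\[
\min_{I'\subset I}\big(\dim Y(I')+|I\setminus I'|\big).
\]
Outside a proper algebraic subset of $X\times X^\perp$, the columns of $M$ attain this rank for every $I$, and all $s_e$ are nonzero. Fix such a pair $(s,\tau)$.

Write $I=\cP\setminus J$ and $I'=\cP\setminus J'$, so that $J'\supset J$. If $J'$ is nonempty, lemma \ref{EXTREME} gives
\[
\dim Y(I')+|I\setminus I'|\ge\Delta+\tfrac12(|J'|+1)-|J| .
\]
For $J=\varnothing$, this and $\dim Y=\Delta$ show that $M$ is onto $Y$. For $J\ne\varnothing$, it shows that the columns indexed by $I$ have rank $\rho_I\ge\Delta-\frac12(|J|-1)$.

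Let $S:=\ker M\subset\R^\cP$. The elements of $S$ which vanish on $J$ form a space of dimension $|I|-\rho_I$. So for nonempty $J$,
\[
\dim S_J=(|\cP|-\Delta)-(|I|-\rho_I)\ge\tfrac12(|J|+1).
\]
In particular $S$ has full support. Take $\xi,\eta\in S$ as in lemma \ref{GENERIC}. Each component $J$ of $W=\xi S+\eta S$ then satisfies $\dim W_J=2\dim S_J-1\ge|J|$. Hence
\begin{equation}\label{ONTO}
\xi S+\eta S=\R^\cP .
\end{equation}

Put $\varrho:=(\xi^2+\eta^2)^{1/2}$. Replace $(s,\tau)$ by $(\varrho s,\varrho\tau)$, and $(\xi,\eta)$ by $(\xi/\varrho,\eta/\varrho)$. This replaces $S$ by $S/\varrho$, so $M$ remains onto and \eqref{ONTO} remains true. Now $(\xi,\eta)$ solves \eqref{SYSTEM}. The derivative of the first two equations is onto $Y\times Y$, with kernel $S\times S$. By \eqref{ONTO}, the derivative of the third equation maps this kernel onto $\R^\cP$.
\end{proof}

\subsection{Proof of theorem \ref{LOWTHM}}
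Take $(s,\tau)$ from lemma \ref{DIRECTIONS}. Define $f_e\in\cF$ by $\tilde f_e(d)=d-1/d+\gamma_e$, where the constant $\gamma_e$ is chosen so that $f_e(|s_e|)s_e=\tau_e$.

For an ensemble $g$ and for $s'\in X$ near $s$, put
\[
\tau':=\big(g_e(|s'_e|)\,s'_e\big)_{e\in E}.
\]
Consider the map which sends $s'$ to the orthogonal projection of $\tau'$ onto $X$. For $g=f$ this map vanishes at $s$, and its derivative there is positive definite because $\tilde f'_e>0$. A nondegenerate zero persists under $C^1$-small perturbations. So for every $g$ in a small open neighborhood of $f$, there is an $s'\in X$ with $\tau'\in X^\perp$ and with $(s',\tau')$ as close to $(s,\tau)$ as we wish.

The map $M_{s',\tau'}$ takes values in the same space $Y$. By the implicit function theorem, the solutions of \eqref{SYSTEM} for $(s',\tau')$ contain a smooth manifold of dimension $|\cP|-2\Delta$.

For each such solution we have $\xi s',\eta s'\in\cB$. Hence there is a configuration $p=(a,b)$, unique up to translation, with
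\[
Ba=\xi s',\qquad Bb=\eta s' .
\]
Its edge lengths are $d_e=|s'_e|>0$, so $p\in P$. With $\omega_e=g_e(d_e)$, the vectors $\omega\,Ba=\xi\tau'$ and $\omega\,Bb=\eta\tau'$ lie in $\cB^\perp=\ker B^T$. So $L_\omega p=0$, and $p$ is an equilibrium of $g$.

The map $(\xi,\eta)\mapsto(Ba,Bb)$ is linear and injective. Including the translations, we obtain a manifold of equilibria of dimension $|\cP|-2\Delta+2$. By lemma \ref{START} and maximality, this is at least $3+\kappa(\G)$.

\section{Proof of the main theorem}

\subsection{Proof of theorem \ref{MAIN}}
Let $f$ be regular, and let $p$ be an equilibrium. We use the notation of sections \ref{HESS} and \ref{QUOT}. By lemma \ref{QUOTIENT}, theorem \ref{SEPTHM} applies to $\G/\pi$ with the weights $\omega$. It gives
\[
2\dim U-\dim C^2\le3+\dof(\G/\pi).
\]
Combining this with lemma \ref{KERNEL} and \eqref{DIMU}, we obtain
\begin{equation}\label{POINT}
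n_0(H_p)\le3+\dof(\G/\pi)-2(N-|\pi|).
\end{equation}
The partition $\pi$ is admissible, and regularity is generic by lemma \ref{REGULAR}. This proves part 1). Part 2) follows from theorem \ref{LOWTHM}.

If $\kappa(\G)=0$, then every critical orbit of a regular ensemble is nondegenerate, and hence isolated. By lemma \ref{BOUND} there are finitely many of them. If $\kappa(\G)>0$, then part 2) gives a continuum of critical orbits on a nonempty open set of ensembles. This proves the equivalence.

\subsection{Proof of theorem \ref{RIGID}}
Let $f$ again be regular, and let $p$ be an equilibrium. There are two cases.
\vspace{3pt}

\noindent{\it Case I: $|\pi|<N$}. Then $p$ is not collision-free. Choose $w\in U$ with $Lw\ne0$. By lemma \ref{KERNEL}, $\alpha\,Bw=Rv_0$ for some $v_0\in K\times K$. The vector $v=(w,0)-v_0$ satisfies $Rv=0$, so
\[
H_pv=(Lw,0)\ne0,\qquad v^TH_pv=w^TLw=0 .
\]
The last equality is from lemma \ref{QUOTIENT}. These two relations are impossible for a positive semidefinite matrix. So $H_p$ has a negative eigenvalue.
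\vspace{3pt}

\noindent{\it Case II: $|\pi|=N$}. Since $\G$ is rigid, \eqref{POINT} gives $n_0(H_p)=3$. We show that $p$ is collision-free. Suppose that $\vec x_i=\vec x_j$ with $i\ne j$, and let $u\in K$. Then $((u,0),0)\in\hat T$. By lemma \ref{KERNEL}, there is a vector $(v,0)\in T$ with $Rv=R(u,0)$. As $T\subset\hat T$, we have $Lv=0$, and so $v-(u,0)\in\ker H_p$.

This difference is thus an infinitesimal rigid motion, which gives the same velocity to $i$ and $j$. So does $v$, because $\vec x_i=\vec x_j$ on the whole stratum. Hence $u_i=u_j$ for all $u\in K$, which contradicts $|\pi|=N$.
\vspace{3pt}

It remains to prove that the nondegenerate critical orbits are finite in number. Let $p$ be any equilibrium. By lemma \ref{KERNEL}, the map $m:K\times K\to C^2$ is a submersion at $p$. Near $p$, its fiber is a manifold of dimension $n_0(H_p)$, and this fiber consists of equilibria by \eqref{GRAD}.

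All equilibria lie in the zero set of the orthogonal projection of $\nabla\Phi$ onto $\im H_p$. Near $p$, this zero set is a $C^1$ manifold of the same dimension $n_0(H_p)$. So the set of equilibria agrees with the fiber near $p$. It is therefore locally connected, and by lemma \ref{BOUND} it has finitely many connected components. Each nondegenerate critical orbit is one of them.

\subsection{Proof of corollary \ref{EXAMPLES}}
a) Let $\pi$ be admissible. Among the partitions which attain the minimum in \eqref{LYF} for $\G/\pi$, let $\cP$ have the fewest parts. Two parts share at most one vertex of $\G/\pi$, since otherwise merging them would lower the sum.

A triangle of $\G$ remains a triangle in $\G/\pi$. If two of its edges lie in one part, then so does the third. Its edges cannot lie in three different parts, since merging those parts would not raise the sum. So each triangle lies in a single part.

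By the hypothesis on neighbors, each vertex $i$ of $\G$ is therefore incident to $k_i\le2$ parts. If a class $A\in\pi$ is incident to $k_A$ parts, then $k_A\ge\max_{i\in A}k_i$, and so
\[
\sum_{i\in A}k_i-k_A\le2(|A|-1).
\]
Applying \eqref{LYF} to both graphs with the partition $\cP$, we get
\[
\rk(\G)-\rk(\G/\pi)\le2\sum_ik_i-2\sum_Ak_A\le4(N-|\pi|).
\]
Since $\rk(\G)=2N-3$, this says that $\dof(\G/\pi)\le2(N-|\pi|)$. Hence $\kappa(\G)=0$.

b) Up to parallel edges, the admissible quotients are the graphs $\mathbb K_{s',t'}$ with $1\le s'\le s$ and $1\le t'\le t$. Such a graph is rigid if $\min(s',t')\ge3$. It has one degree of freedom if $\min(s',t')=2$, and it has $\max(s',t')-1$ if $\min(s',t')=1$. Substituting in \eqref{KAPPA} gives
\[
\kappa(\mathbb K_{s,t})=\max(0,\ t-2s+1).
\]

c) The graph can be built from the extra edge by adding vertices of degree two, so it is a Laman graph. Merging the two vertices of the smaller side gives, up to parallel edges, a graph with $N-1$ vertices and $N-1$ edges. It has at least $N-4$ degrees of freedom, and so $\kappa\ge N-6$.

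In each case the conclusion follows from theorem \ref{MAIN}.

\section*{Appendix}

\noindent{\it 1. Proof of lemma \ref{BOUND}}
\vspace{3pt}

Choose $r$ with $\tilde f_e(r)>0$ for all $e$, and put $r_1:=Nr$. Choose $\gamma>0$ with $\tilde f_e(r_1)<\gamma$ for all $e$. Then choose $r_0>0$ with $\tilde f_e(r_0)<-|E|\gamma$ for all $e$. Let $\mathcal U$ be the open set of ensembles which satisfy the same strict inequalities.

Let $p$ be an equilibrium of $g\in\mathcal U$, and let $e$ be an edge. Rotate $p$ so that $e$ is parallel to the first axis. Take a number $t$ between the first coordinates of the ends of $e$, different from every $a_i$. Summing the first coordinate of \eqref{MODEL} over the agents with $a_i<t$ gives
\begin{equation}\label{CUT}
\sum_{(i,j)\in E,\ a_i<t<a_j}\tilde g_{ij}(d_{ij})\,\frac{a_j-a_i}{d_{ij}}=0 .
\end{equation}
If $d_e>r_1$, we can choose $t$ in an interval of length greater than $r$ which contains no $a_i$. All terms of \eqref{CUT} are then positive, which is impossible. So every edge has length at most $r_1$.

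It follows that each term of \eqref{CUT} is less than $\gamma$. The term of $e$ equals $\tilde g_e(d_e)$, so $\tilde g_e(d_e)>-|E|\gamma$. By monotonicity, $d_e>r_0$.
\vspace{6pt}

\noindent{\it 2. Proof of lemma \ref{REGULAR}}
\vspace{3pt}

Fix an ensemble $f$, and take $r_0$, $r_1$ and $\mathcal U$ from lemma \ref{BOUND}.
\vspace{3pt}

\noindent{\it i) Openness}. Suppose that $f$ is regular and that every neighborhood of $f$ contains an ensemble which is not. Then there are such ensembles $g^k\in\mathcal U$ which converge to $f$ in the $C^1$ norm on $[r_0,r_1]$. For each $k$, there is a zero $z_k\in Z$ of $\Psi_{g^k}$ at which the derivative along the stratum is not onto. We translate $z_k$ so that $\vec x_1=0$.

After passing to a subsequence, the $z_k$ lie in one stratum $\Sigma$, they converge to a zero $z\in Z$ of $\Psi_f$, and the spaces $T_{z_k}\Sigma$ converge to a space $T_\infty$. By Whitney's condition, $T_\infty$ contains the tangent space at $z$ of the stratum through $z$. So the derivative of $\Psi_f$ at $z$ maps $T_\infty$ onto $\R^E$. Then the derivative of $\Psi_{g^k}$ at $z_k$ maps $T_{z_k}\Sigma$ onto $\R^E$ for large $k$, a contradiction.
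\vspace{3pt}

\noindent{\it ii) Density}. The map $\Psi_f$ is only $C^1$, so Sard's theorem does not apply directly to strata of large dimension. We use the polynomial map $\Gamma(p,\omega):=(m(p),\omega)$, whose derivative is $\Pi$. The map $\Psi_f$ is $\Gamma$ followed by a $C^1$ map.

Divide each stratum into finitely many smooth semialgebraic manifolds on which $\Gamma$ has constant rank. This is possible by induction on the dimension, because the rank is locally constant outside a semialgebraic subset of lower dimension. By \eqref{ISO}, the rank on each piece is at most $|E|$.

On each piece, $\Psi_f$ is thus locally a submersion onto a manifold of dimension at most $|E|$, followed by a $C^1$ map into $\R^E$. Sard's theorem holds for $C^1$ maps in these dimensions, so the critical values of $\Psi_f$ on each piece have measure zero. A critical point of $\Psi_f$ on a stratum is also a critical point on the piece which contains it. Hence almost every $\lambda\in\R^E$ is a regular value of $\Psi_f$ on all strata.

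Let $\chi$ be a smooth function with compact support in $\R_+$ which equals $1$ near $[r_0,r_1]$. For such a regular value $\lambda$, put $g_e:=f_e+\lambda_e\chi$. If $\lambda$ is small, then $g$ belongs to $\cF^{|E|}$, to $\mathcal U$, and to any prescribed neighborhood of $f$. By lemma \ref{BOUND}, we have $\Psi_g=\Psi_f-\lambda$ near every zero of $\Psi_g$ in $Z$. So $g$ is regular.

\end{document}
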